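# Sharp Recovery Thresholds for Learned Parameter-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariance can be learned by fitting every parameter-sharing scheme on a training set and keeping the one with the smallest validation loss. We ask how the data must be split for this procedure to return the *true* scheme. For Gaussian data with training fraction $r\to0$ and well-separated parameter values, the recovery probability is $\exp(-2M\sqrt r/\pi)+o(1)$, where $M$ counts the ways to cut one true cluster in two. A cluster of $k$ tied parameters therefore requires a validation set much more than $4^k$ times as large as the training set, however much data is available. Averaging over $L$ folds, with $1\ll L\ll k$, lowers this ratio to a sharp threshold at $L\,4^{k/L}$. For a fully shared mean, we also determine the limiting error at every exponential splitting ratio below the threshold. The cause of these effects is random number partitioning.

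## 1 INTRODUCTION

A linear layer becomes equivariant to a permutation group when its weights are tied along the orbits of that group (Ravanbakhsh et al., 2017). Yeh et al. (2022) build on this fact to discover equivariances. Their bi-level program fits the weights on a training set and chooses the sharing scheme on a validation set. They measure success by the partition distance (PD) to the true scheme, and suggest that more sharing calls for more validation data.

Their theory concerns the mean squared error (MSE), and leaves open when the PD is zero. Here we study *how much validation data exact recovery takes*.

The answer is exponential in the size of the largest cluster. Suppose that a true cluster is cut into two parts whose training means happen to be almost equal. The extra parameter then adds almost no training noise, and a small fluctuation of the validation set can make the cut look useful. For one cut this has probability about $2\sqrt r/\pi$. However, a cluster of size $k$ has $2^{k-1}-1$ cuts, and the program tries all of them.

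**Contributions:**

1. We find the limiting recovery probability, uniformly over the dimension, the true scheme and all well-conditioned covariances.
2. We prove a sharp trade-off between the splitting ratio and the number of folds. For a cluster of size $k$, a polynomial ratio requires order $k/\log k$ folds, and that order suffices.
3. For a fully shared mean, we give the limiting MSE below the threshold. Just below it, the program returns two clusters of almost equal size, so the PD jumps from zero to half the dimension.

## 2 RELATED WORK

The question draws on three lines of work.

**Learning Equivariance.** Sharing patterns have been learned by meta-learning (Zhou et al., 2021) and with doubly stochastic tensors (van der Linden et al., 2024). Soleymani et al. (2026) give risk guarantees for a different method of discovering a finite symmetry group. The closest result is the MSE bound of Yeh et al. (2022, Claim 2). In dimension $K$ it requires a failure probability below $e^{-K/10}$, so its confidence term exceeds the MSE of sharing nothing. It therefore neither implies recovery nor conflicts with our results.

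**Consistency of Cross-Validation.** For a fixed list of linear models, Shao (1993) showed that the training fraction must vanish if cross-validation is to identify the true model. See also Zhang (1993), Yang (2007) and the survey of Lei (2025). Feng and Yu (2019) allow a growing list, but give sufficient conditions only and use many more than $r^{-2}$ splits. Feng and Simon (2020) bound the prediction cost of tuning many hyperparameters. We treat the list of all partitions and obtain matching necessary and sufficient conditions, with constants.

**Number Partitioning.** The best bipartition of $k$ random numbers has discrepancy of order $\sqrt k\,2^{-k}$ (Karmarkar et al., 1986). Poisson limits are due to Borgs et al. (2001, 2009) and, for several equal parts, to Bovier and Kurkova (2007). The missing-pattern argument in Appendix B comes from these works. Costello (2009) and Turner et al. (2020) balance Gaussian vectors by the second moment method, which we also use. In our problem, balance competes with a second Gaussian objective, and the number and sizes of the parts are free.

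## 3 PRELIMINARIES

**Data.** The dataset $\mathcal D$ consists of $n$ independent samples from $\mathcal N(\theta_{\rm gt},\Sigma)$ in $\mathbb R^K$. The loss is $(y-\theta)^\top\Sigma^{-1}(y-\theta)$. The eigenvalues of $\Sigma$ lie in $[\sigma^2/B,\sigma^2]$ for a fixed $B\ge1$.

Yeh et al. analyze the case $\Sigma=\sigma^2I$. A general $\Sigma$ also covers least squares for a linear layer with Gaussian noise, when each sample is one replicate of a fixed design.

**Sharing Schemes.** We identify an assignment matrix $A$ with its partition of the coordinates into clusters. Let $W_A$ be the space of vectors that are constant on each cluster.

The true scheme $A_{\rm gt}$ consists of the level sets of $\theta_{\rm gt}$, of sizes $K_1,\dots,K_s$. Let $\Delta$ be the smallest gap between distinct entries of $\theta_{\rm gt}$, with $\Delta=\infty$ if $s=1$.

A *cut* is a nonempty subset of a true cluster that avoids the smallest index of that cluster. It stands for the scheme that separates this subset from the rest of its cluster. The number of cuts is
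$$M=\sum_{j=1}^s\big(2^{K_j-1}-1\big),$$
and we assume $M\ge1$.

**The Bi-level Program.** Take $L$ disjoint training folds of size $rn$, where $t:=rL\le1/2$. Each fold is validated on its complement in $\mathcal D$.

Multiply all samples by $\sqrt n\,\Sigma^{-1/2}$. Let $x_l$ and $y_l$ be the resulting training and validation means of fold $l$. Let $\Pi_A$ be the orthogonal projection onto $\Sigma^{-1/2}W_A$. The lower-level solution is $\Pi_Ax_l$, so the selected scheme is
$$A_{\rm val}\in\arg\min_A J(A),\qquad J(A)=\frac1L\sum_{l=1}^L\|\Pi_Ax_l-y_l\|^2 .$$
The estimator $\hat\theta_{\rm val}$ refits $A_{\rm val}$ on all of $\mathcal D$. For $L=1$ this is the program of Yeh et al., solved exactly.

Logarithms are natural, and $h$ denotes binary entropy.

## 4 RECOVERY OF THE SHARING SCHEME

### 4.1 Reduction to a Balancing Problem

A scheme that ties unequal parameters is rejected once there is enough data. The difficulty lies with the refinements of $A_{\rm gt}$. For a refinement $A$, let $Q_A=\Pi_A-\Pi_{A_{\rm gt}}$. Put
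$$\kappa=\frac{1+r}{1-r},\qquad \bar q=\sqrt{e(L+1)}\;t^{L/2},\qquad \varepsilon_{\rm sep}=\frac{32\sigma^2(K+s/r)}{n\Delta^2}.$$

> **Claim 1.** There are independent standard Gaussian vectors $u,v_1,\dots,v_L\in\mathbb R^K$ and numbers $\lambda_l\in[(1-t)/t,\ \kappa/t]$, depending only on $r$ and $L$, with the following property. For all refinements $A$, the gain $J(A_{\rm gt})-J(A)$ is the same positive multiple of
> $$G(A)=\|Q_Au\|^2-\sum_l\lambda_l\|Q_Av_l\|^2 .$$
> Say that $A$ *wins* if $G(A)>0$, and let $R$ be the probability that no refinement wins. Then
> $$R-\varepsilon_{\rm sep}\le\mathbb P(A_{\rm val}=A_{\rm gt})\le R,\qquad 1-R\le e^{M\bar q}-1 .$$

*Proof.* See Appendix A. ∎

The number $R$ depends on neither $n$ nor $\Delta$. It bounds the recovery probability at every sample size, and it is the limit of that probability as $n\to\infty$.

### 4.2 Analysis for a Fixed Number of Folds

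Let $q=\gamma_Lt^{L/2}$, where $\gamma_L=\frac1\pi\int_0^\pi\sin^Lx\,dx$. For $L=1$ this gives $q=2\sqrt r/\pi$.

> **Claim 2.** Fix $L$ and $B$. As $r\to0$,
> $$R=e^{-Mq}+o(1),$$
> uniformly over $K$, $A_{\rm gt}$ and $\Sigma$.

*Proof sketch.* Each cut wins with probability $(1+o(1))q$, and the number of winning cuts is asymptotically Poisson. A finer scheme is unlikely to win unless one of its cuts does. Appendix B gives the full proof. ∎

For the original program, with $L=1$ and $\varepsilon_{\rm sep}\to0$, it follows that
$$\mathbb P(A_{\rm val}=A_{\rm gt})\to1\quad\Longleftrightarrow\quad M^2r\to0 .$$
This also covers sequences along which $r$ stays bounded below, because a single cut then wins with probability bounded below.

The exponential cost comes from the selection rule. Given $\Delta$, one can sort the entries of the sample mean and separate them at gaps larger than $\Delta/2$. This recovers $A_{\rm gt}$ with probability at least $1-2Ke^{-n\Delta^2/(32\sigma^2)}$.

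### 4.3 Trading Validation Data for Folds

A winning cut must be balanced on every training fold at once. Additional folds therefore lower the threshold.

> **Claim 3.** Let $k=\max_jK_j$ and fix $\varepsilon\in(0,1)$. Suppose that $L\to\infty$ and $L/k\to0$.
>
> (a) If $1/r\le(1-\varepsilon)L\,4^{k/L}$, then $R\to0$.
>
> (b) If $1/r\ge(1+\varepsilon)L\,4^{k/L}$ and $\log s=o(L)$, then $R\to1$.

*Proof sketch.* Part (b) follows from Claim 1. For (a), we find about $e^{L/2}$ nearly orthogonal cuts that are balanced on all folds. One of them is sufficiently aligned with $u$ to win. Appendix C gives the full proof. ∎

For example, if $1/r=k^a$ with $a>1$, the critical number of folds is asymptotic to $\frac{\log4}{a-1}\cdot\frac{k}{\log k}$.

### 4.4 Error Below the Threshold

A wrong scheme might still estimate well. We determine how well in the case of a fully shared mean.

Let $U\sim\mathcal N(0,1)$. A *label* is a finite-valued random variable $Z$ defined jointly with $U$. Call it *$c$-admissible* if
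$$H(f(Z)\mid U)\ge(j-1)c$$
for every $j$ and every map $f$ from the support of $Z$ onto $\{1,\dots,j\}$. Define
$$V(Z)=\operatorname{Var}\mathbb E[U\mid Z],\qquad \Phi(c)=\sup\{V(Z): Z\text{ is $c$-admissible}\}.$$

> **Claim 4.** Let $s=1$ and $\Sigma=\sigma^2I$, and fix $L$. Suppose that $K\to\infty$, $r\to0$ and $\frac{L}{2K}\log\frac1r\to c\in[0,\infty)$. Then
> $$\frac{\|\hat\theta_{\rm val}-\theta_{\rm gt}\|^2}{K\sigma^2/n}\longrightarrow\Phi(c)$$
> in probability and in mean. The function $\Phi$ is continuous and nonincreasing, $\Phi(0)=1$, and $\Phi(c)=0$ exactly when $c\ge\log2$.
>
> If $\frac12\log3<c<\log2$, then $A_{\rm val}$ has two clusters with probability tending to one, and $PD(A_{\rm val},A_{\rm gt})/K\to1/2$ in probability. In this range, with $F(\beta)=\mathbb E\log(2\cosh\beta U)$,
> $$\Phi(c)=F'(\beta)^2,\qquad\text{where $\beta>0$ solves } F(\beta)-\beta F'(\beta)=c .$$

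*Proof sketch.* The program maximizes the explained variance of $u$ among schemes that balance the $v_l$. Each additional cluster costs a factor $e^{-cK}$ in probability. The entropy constraints state that there are enough schemes, and enough coarsenings of them, to offset this cost. Appendix D proves that the constraints are necessary and sufficient. ∎

The denominator $K\sigma^2/n$ is the MSE without sharing. Thus, if $1/r$ diverges subexponentially, the learned scheme gives no first-order improvement, even though all parameters are equal. The relative error vanishes at the same exponent, $c=\log2$, at which exact recovery begins.

## 5 EXAMPLES

The table evaluates our formulas on three standard schemes. A permutation-equivariant $N\times N$ layer has clusters of sizes $N$ and $N^2-N$. A Toeplitz layer has one cluster per diagonal, which gives $M=3\cdot2^{N-1}-2N-1$.

The third column is the ratio $1/r=(2M/\pi)^2$ at which the limit in Claim 2 equals $1/e$. The last column lists choices for which the finite-sample bound of Claim 1 guarantees $R\ge0.98$.

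| True scheme | $M$ | Critical $1/r$, one fold | Sufficient $(L,\ 1/r)$ |
|---|---|---|---|
| Toeplitz, $16\times16$ | $98{,}271$ | $3.9\times10^{9}$ | $(20,\ 120)$ |
| Permutation-equivariant, $5\times5$ | $524{,}302$ | $1.1\times10^{11}$ | $(20,\ 140)$ |
| Shared mean, $K=100$ | $2^{99}-1$ | $1.6\times10^{59}$ | $(100,\ 500)$ |

## 6 CONCLUSION

Choosing a sharing scheme on one validation set implicitly solves a number partitioning problem on the training noise. This determines the recovery probability and makes the required splitting ratio exponential in the largest cluster. Averaging over many small training folds removes the exponential cost at an explicit rate.

**Limitations.** The data are Gaussian, and Claim 4 treats one cluster with isotropic noise. We analyze the exact program. The practical algorithm of Yeh et al. adds penalties and uses gradient descent, and either may steer it away from the winning cuts. Our results do not cover that algorithm.

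# Appendix

Sections A–D prove Claims 1–4 in order. We write "w.h.p." for "with probability tending to one". The constant $C$ may change from line to line and depends only on quantities held fixed.

## A Proof of Claim 1

**Computing the gain.** Let $z$ be the mean of all rescaled samples. Put $\vartheta=\mathbb Ez$, $z_0=z-\vartheta$ and $\xi_l=x_l-z$. Then $z_0\sim\mathcal N(0,I)$ is independent of $(\xi_l)$, and
$$\operatorname{Cov}(\xi_l,\xi_{l'})=(\mathbf 1\{l=l'\}/r-1)I .$$
With $\rho=r/(1-r)$, we have $y_l=z-\rho\xi_l$ and $x_l-y_l=\xi_l/(1-r)$.

Let $\tau^2=(1-t)/t$. An orthogonal change of basis in the fold index gives independent standard Gaussian vectors $w_1,\dots,w_L$, independent of $z_0$, such that for every projection $Q$,
$$\frac1L\sum_l\xi_l=\tau w_1,\qquad \frac1L\sum_l\|Q\xi_l\|^2=\tau^2\|Qw_1\|^2+\frac1t\sum_{l\ge2}\|Qw_l\|^2 .$$
By orthogonality,
$$J(A)=\frac1L\sum_l\Big(\|(I-\Pi_A)y_l\|^2+\|\Pi_A(x_l-y_l)\|^2\Big).\tag{1}$$
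For a refinement, $Q=Q_A$ is an orthogonal projection with $Q\vartheta=0$. Hence
$$J(A_{\rm gt})-J(A)=\|Qz_0\|^2-2\rho\tau\langle Qz_0,Qw_1\rangle-\kappa\tau^2\|Qw_1\|^2-\frac\kappa t\sum_{l\ge2}\|Qw_l\|^2 .$$

The $2\times2$ form in $(z_0,w_1)$ has eigenvalues $1+\eta$ and $-(\kappa\tau^2+\eta)$, where $\eta>0$ solves $\eta(\eta+1+\kappa\tau^2)=\rho^2\tau^2$. In particular $\eta\le\rho^2/\kappa$, so $1+\eta\le\kappa$. Rotate $(z_0,w_1)$ to the eigenbasis, call the result $(u,v_1)$, and put $v_l=w_l$ for $l\ge2$. The gain becomes $(1+\eta)G(A)$, with
$$\lambda_1=\frac{\kappa\tau^2+\eta}{1+\eta},\qquad\lambda_l=\frac{\kappa}{t(1+\eta)}\quad(l\ge2).$$
These numbers lie in $[\tau^2,\kappa/t]$. For later use, the rotation angle has tangent $\eta/(\rho\tau)\le\rho\tau/(1+\tau^2)\le r$, so
$$\|u-z_0\|\le r(\|z_0\|+\|w_1\|).\tag{2}$$

**Schemes that are not refinements.** Such a scheme ties two coordinates whose true values differ by at least $\Delta$. Thus $\|(I-\Pi_A)\vartheta\|^2\ge D^2:=n\Delta^2/(2\sigma^2)$.

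Let $\bar y$ be the average of the $y_l$. By (1) and convexity, $J(A)\ge\|(I-\Pi_A)\bar y\|^2$. Moreover,
$$\mathbb E\|\bar y-\vartheta\|^2\le2K,\qquad \mathbb EJ(A_{\rm gt})=\frac{K-s}{1-r}+\frac{s}{r(1-r)}\le2K+\frac{2s}r .$$
By Markov's inequality, both $\|\bar y-\vartheta\|^2$ and $J(A_{\rm gt})$ are below $D^2/4$, except with probability at most $\varepsilon_{\rm sep}$. On that event, every such scheme has $J(A)>D^2/4>J(A_{\rm gt})$.

Ties with proper refinements have probability zero. This proves both bounds on the recovery probability.

**Union bound.** If $Q_A$ has rank $d$, the Chernoff bound with parameter $L/(2L+2)$ gives, for independent chi-squared variables,
$$\mathbb P(G(A)>0)\le\mathbb P(\chi^2_d>\tau^2\chi^2_{dL})\le(L+1)^{d/2}\Big(1+\frac{L\tau^2}{L+1}\Big)^{-dL/2}\le\bar q^{\,d}.\tag{3}$$
The refinement is determined by $d$ cuts, namely its clusters that avoid the smallest index of their true cluster. Therefore $1-R\le\sum_{d\ge1}\binom Md\bar q^{\,d}\le e^{M\bar q}-1$. ∎

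## B Proof of Claim 2

**Geometry of cuts.** For a cut $S$ of a true cluster $\mathcal C$ of size $k$, define
$$b_S=k\mathbf 1_S-|S|\mathbf 1_{\mathcal C},\qquad e_S=\frac{b_S}{\|b_S\|},\qquad a_S=\frac{Te_S}{\|Te_S\|},$$
where $T=\sigma(I-\Pi_{A_{\rm gt}})\Sigma^{-1/2}$. The range of $Q_A$ is spanned by the vectors $a_S$ of the cuts that determine $A$.

We have $\|Tb\|=\min_{w\in W_{A_{\rm gt}}}\sigma\|\Sigma^{-1/2}(b-w)\|$. Hence $\|b\|\le\|Tb\|\le\sqrt B\|b\|$ whenever $b\perp W_{A_{\rm gt}}$.

For $j$ cuts, let $\Gamma$ and $\Gamma^\circ$ be the Gram matrices of their vectors $a_S$ and $e_S$. These have the same rank. With $w_S=T^\top a_S$,
$$\det\Gamma\ge B^{-j}\det\Gamma^\circ,\qquad |\langle a_S,a_{S'}\rangle|\le|\langle w_S,e_{S'}\rangle|,\qquad \|w_S\|\le\sqrt B .\tag{4}$$
Call a tuple of cuts *free* if $\det\Gamma^\circ\ne0$. Any two distinct cuts are free.

**Lemma 1.** Draw a fixed number $j$ of cuts independently and uniformly. Then $\mathbb E[(\det\Gamma^\circ)^{-L};\text{ free}]\le C$. If $M\to\infty$, then $\Gamma\to I$ in probability.

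*Proof.* Condition on the clusters containing the cuts. Then $\Gamma^\circ$ is block diagonal, with independent blocks. Consider a block of $g$ cuts in a cluster of size $k$. The $b_S$ are integer vectors with $\|b_S\|^2\le k^3$, so the determinant of this block is either zero or at least $k^{-3g}$.

Apply Hoeffding's inequality to the sizes and pairwise intersections of the cuts. It shows that the determinant exceeds $1/2$, except with probability $Ce^{-k/C}$. This proves the first assertion.

By permutation symmetry, $\mathbb E[e_Se_S^\top]$ is a multiple of the identity on the centered vectors of each cluster. For a cluster with $M'=2^{k-1}-1\ge1$ cuts, the multiple is
$$\frac{M'}{M(k-1)}\le\frac1{\log_2(1+M)},$$
because $x/\log(1+x)$ is increasing. By (4), $\mathbb E\langle a_S,a_{S'}\rangle^2\le B/\log_2(1+M)\to0$. ∎

We extend $G$ to the span of a tuple by using the projection onto that span. Bound (3) remains valid.

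**Lemma 2.** For a free $j$-tuple, $\mathbb P(\text{all its cuts win})\le C(\det\Gamma^\circ)^{-L/2}q^j$. If $\Gamma\to I$ and $r\to0$, then
$$\mathbb P(\text{all its cuts win})\sim q^j,\qquad \mathbb P(\text{its span wins, but none of its cuts does})=o(q^j).$$

*Proof.* Put $\zeta_i=\langle a_{S_i},u\rangle$ and $\nu_{li}=\sqrt{\lambda_l}\langle a_{S_i},v_l\rangle$. With $\phi_\Gamma$ the density of $\mathcal N(0,\Gamma)$, their joint density is
$$\phi_\Gamma(\zeta)\prod_l\lambda_l^{-j/2}\phi_\Gamma(\nu_l/\sqrt{\lambda_l}).$$
Cut $i$ wins when $G_i:=\zeta_i^2-\sum_l\nu_{li}^2>0$. The span wins when $\zeta^\top\Gamma^{-1}\zeta>\sum_l\nu_l^\top\Gamma^{-1}\nu_l$.

For the upper bound, replace the last $L$ Gaussian densities by their maxima and integrate over $\nu$. This leaves a multiple of $\mathbb E\prod_i|\zeta_i|^L$, which is bounded by Hölder's inequality. Then apply (4).

For the limits, suppose that $I/2\preceq\Gamma\preceq2I$. Both events lie in $\{\sum_l\|\nu_l\|^2\le4\|\zeta\|^2\}$, and the density divided by $t^{jL/2}$ is at most $Ce^{-\|\zeta\|^2/4}$. Dominated convergence therefore applies, with $t\lambda_l\to1$.

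The first probability, divided by $t^{jL/2}$, tends to the $j$-th power of
$$(2\pi)^{-L/2}\operatorname{vol}(\text{unit ball of }\mathbb R^L)\,\mathbb E|U|^L=\gamma_L .$$
The indicator of the second event tends to zero outside the null set where every $G_i$ vanishes. ∎

To prove uniformity in Claim 2, it suffices to treat sequences with $r\to0$ and $Mq\to\mu\in[0,\infty]$. The case $\mu=0$ follows from Claim 1, since $\bar q/q$ is constant. Otherwise $M\to\infty$. Let $N$ count the winning cuts.

**Free tuples.** Lemmas 1 and 2 show that, for a uniformly drawn $j$-tuple, $q^{-j}\mathbb P(\text{all win})\mathbf 1\{\text{free}\}$ tends to one in probability and is bounded in $L^2$. Free tuples thus contribute $(1+o(1))(Mq)^j$ to the $j$-th factorial moment of $N$.

For $j\le2$ there are no other tuples of distinct cuts. If $\mu=\infty$, Chebyshev's inequality now gives $N>0$ w.h.p., so $R\to0$. From now on, let $\mu<\infty$.

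**Dependent tuples.** Take a dependent tuple of distinct cuts, and choose a maximal free subtuple as a basis. Consider a remaining cut $S$, in a cluster of size $k$ that contains the basis cuts $S_1,\dots,S_g$. Necessarily $g\ge2$.

On this cluster, $\mathbf 1_S$ is an affine function of the pattern $(\mathbf 1_{S_1},\dots,\mathbf 1_{S_g})$. The basis therefore determines the whole tuple up to $C$ choices.

An affine function from $\{0,1\}^g$ to $\{0,1\}$ is a constant, a coordinate, or one minus a coordinate. None of these describes a new cut. Some pattern must therefore be absent, which leaves at most $2^g(2^g-1)^k$ choices for $S_1,\dots,S_g$.

Apply Lemma 2 to the basis, and factor $\det\Gamma^\circ$ over the clusters. By Lemma 1, summing over the basis cuts in the other clusters contributes a bounded factor. The dependent tuples thus contribute at most
$$C\sum_{g=2}^{j-1}\ \sum_{i:K_i\ge2}K_i^{3gL/2}(1-2^{-g})^{K_i}(2^{K_i}q)^g .$$
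Since $\sum_{i:K_i\ge2}2^{K_i}\le4M$, each inner sum is at most
$$4Mq\,\sup_k\Big[k^{3gL/2}(1-2^{-g})^k\min(2^kq,4Mq)^{g-1}\Big].$$
This tends to zero: the minimum vanishes for each fixed $k$, and the preceding factors vanish as $k\to\infty$.

All factorial moments of $N$ therefore converge to those of a Poisson variable with mean $\mu$. Hence $\mathbb P(N=0)\to e^{-\mu}$.

**Finer refinements.** For a free tuple, let $p(S_1,\dots,S_d)$ be the probability that its span wins but none of its cuts does. Set $p=0$ for other tuples. Averaging over independent uniform cuts,
$$0\le\mathbb P(N=0)-R\le\sum_{d\ge2}\frac{(M\bar q)^d}{d!}\,\mathbb E\big[\bar q^{-d}p(S_1,\dots,S_d)\big].$$
The variable in brackets is at most one by (3). For each $d$, it tends to zero in probability by Lemmas 1 and 2. Since $M\bar q$ is bounded, the sum tends to zero. ∎

## C Proof of Claim 3

In case (b), $M\le s2^k$ gives $M\bar q\le s\sqrt{e(L+1)}\,(1+\varepsilon)^{-L/2}\to0$, and Claim 1 applies. We now prove (a).

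**Overlaps.** Let $\mathcal C$ be a largest cluster. Let $\mathcal F$ consist of its subsets of size between $k/4$ and $3k/4$, so that $|\mathcal F|\sim2^k$. Define $e_S$ and $a_S$ as in Section B; a subset and its complement describe the same cut. Write $\chi_S$ for the $\pm1$ indicator of $S$ on $\mathcal C$.

Fix $S\in\mathcal F$, and put $\varrho=\langle a_S,a_{S'}\rangle$ for $S'\in\mathcal F$. The centered version of $\chi_{S'}$ has squared norm at least $3k/4$. By (4) and Hoeffding's inequality,
$$\#\{S':|\varrho|\ge y\}\le2^{k+1}e^{-3ky^2/(8B)}.\tag{5}$$

If $1-\varrho^2\le y$, then (4) places $\chi_{S'}$ within squared distance $kB^2y$ of the span of $\mathbf 1_{\mathcal C}$ and $\chi_S$. Taking signs, $\chi_{S'}$ differs from one of $\pm\mathbf 1_{\mathcal C},\pm\chi_S$ in at most $kB^2y$ coordinates. For $B^2y\le1/2$, this gives
$$\#\{S':1-\varrho^2\le y\}\le4e^{kh(B^2y)}.\tag{6}$$

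**Good subsets.** Put $x=4^{-k/L}\to0$. Call $S$ *good* if $\sum_l\langle a_S,v_l\rangle^2\le xL$. By Stirling's formula, this has probability
$$p=(ex)^{L/2}e^{o(L)}=2^{-k}e^{L/2+o(L)}.$$
We claim that whenever $y:=1-\varrho^2\ge x$,
$$\mathbb P(S\text{ and }S'\text{ are good})\le p^2y^{-L/2}.\tag{7}$$
Indeed, relative to an independent pair, the two Gaussian vectors $X,Y\in\mathbb R^L$ have density
$$y^{-L/2}\exp\Big(\frac{2\varrho\langle X,Y\rangle-\varrho^2\|X\|^2-\varrho^2\|Y\|^2}{2y}\Big).$$
A coordinate $\Theta$ of a uniform unit vector in $\mathbb R^L$ satisfies $\mathbb Ee^{a\Theta}\le e^{a^2/(2L)}$. Averaging over the direction of $Y$ thus bounds the cross term by $\exp(\varrho^2\|X\|^2\|Y\|^2/(2Ly^2))$. When $\|Y\|^2\le xL\le yL$, the negative terms absorb this factor. This proves (7).

**Second moment.** Let $\delta=\varepsilon/10$ and $y_0=(L/k)^2$, so that eventually $y_0\ge x$. Let $N$ count the good subsets. Then $\mathbb EN=e^{L/2+o(L)}$. We sum $\mathbb P(S'\text{ good}\mid S\text{ good})$ over three ranges.

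- If $1-\varrho^2\le y_0$, there are $e^{o(L)}$ terms by (6).
- If $1-\varrho^2>y_0$ and $|\varrho|>\delta$, then (5) and (7) bound the sum by $2^{k+1}p\,y_0^{-L/2}e^{-3k\delta^2/(8B)}$. This tends to zero, since $2^kp\,y_0^{-L/2}=e^{o(k)}$.
- If $|\varrho|\le\delta$, each term is at most $pe^{L\varrho^2}$. Integrating the tail bound (5), with $L=o(k)$, bounds the sum by $(1+o(1))\mathbb EN$.

Thus $\mathbb EN^2\le(1+o(1))(\mathbb EN)^2$, and $N\ge\mathbb EN/2$ w.h.p.

The first two ranges and Markov's inequality also show that, w.h.p., at most $e^{\delta L}\mathbb EN$ ordered good pairs have $|\varrho|>\delta$. This count includes equal pairs. By Turán's theorem, a graph with $N$ vertices and $E$ edges has an independent set of size at least $N^2/(N+2E)$. Hence w.h.p. there are at least $e^{(1/2-2\delta)L}$ good subsets with pairwise correlations at most $\delta$.

**Finding a winner.** This family depends only on the $v_l$, so it is independent of $u$. By Slepian's inequality, the maximum of $\langle a_S,u\rangle$ over the family stochastically dominates the maximum of equally many standard Gaussians with common correlation $\delta$. Therefore, w.h.p., some good $S$ satisfies
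$$\langle a_S,u\rangle^2\ge\big((1-\delta)(1-4\delta)-o(1)\big)L\ge(1-\varepsilon/2-o(1))L .$$
Its penalty $\sum_l\lambda_l\langle a_S,v_l\rangle^2$ is at most $\kappa xL/t\le\kappa(1-\varepsilon)L$. Since $r\le1/(2L)$, we have $\kappa\to1$, and this cut wins. ∎

## D Proof of Claim 4

Here every scheme is a refinement, so $A_{\rm val}$ maximizes $G$. By (2), the normalized error is
$$\|\Pi_{A_{\rm val}}z_0\|^2/K=\|Q_{A_{\rm val}}u\|^2/K+o_{\mathbb P}(1).\tag{8}$$
It is at most $\|z_0\|^2/K$, so convergence in probability implies convergence in mean.

For $m\ge2$, write $c_m=\log m/(m-1)$. This sequence decreases to zero. A $c$-admissible label with $m$ values has $c\le c_m$.

### D.1 Continuity of $\Phi$

Let $Z$ be $c$-admissible with $m\ge2$ values. Form $Z^\alpha$ by replacing $Z$, with probability $\alpha$, by an independent uniform value.

Suppose that $f$ has fibers of sizes $k_1,\dots,k_j$. Convexity gives $k_i\log k_i\le(k_i-1)mc_m$. The image of a uniform value therefore has entropy
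$$\log m-\frac1m\sum_ik_i\log k_i\ge(j-1)c_m .$$
By concavity of entropy,
$$Z^\alpha\text{ is }\big((1-\alpha)c+\alpha c_m\big)\text{-admissible}.\tag{9}$$

Let $c\ge c_0>0$. Then $m$ is bounded. The probabilities of the values of $Z$ are also bounded below, since $h(\mathbb P(Z=a))\ge c_0$. The formula
$$V(Z)=\sum_a\frac{\mathbb E[U\mathbf 1\{Z=a\}]^2}{\mathbb P(Z=a)}\tag{10}$$
then gives $V(Z^\alpha)\ge V(Z)-C\alpha$.

If $c_m-c\ge\sqrt\delta$, the choice $\alpha=\sqrt\delta$ makes $Z^\alpha$ a $(c+\delta)$-admissible label. Otherwise, the Gaussian maximum-entropy bound $I(U;Z)\ge-\frac12\log(1-V(Z))$ gives
$$V(Z)\le2I(U;Z)\le2(m-1)(c_m-c)\le C\sqrt\delta .$$
Thus $0\le\Phi(c)-\Phi(c+\delta)\le C\sqrt\delta$ for $c\ge c_0$. The same entropy bound shows that $\Phi(c)=0$ for $c\ge\log2$.

Finally, apply (9) to a fine quantization of $U$, with small $\alpha$. This gives $\Phi(0+)=1=\Phi(0)$.

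### D.2 Balanced schemes

Fix $c>0$ and put $x=e^{-2cK/L}$. Call $A$ *$c$-balanced* if $\sum_l\|Q_Av_l\|^2\le x$. Coarsening preserves this property. A given scheme with $j$ clusters is $c$-balanced with probability at most
$$x^{(j-1)L/2}=e^{-(j-1)cK}.\tag{11}$$

We compare schemes with labels by discretizing $u$. Divide $\mathbb R$ into finitely many intervals, called bins, such that $\bar U=\mathbb E[U\mid\text{bin}]$ satisfies $\mathbb E(U-\bar U)^2<\varepsilon^2$. Let $n_b$ count the entries of $u$ in bin $b$.

For a labeling $\omega$ of the $K$ coordinates, let $n_{ba}$ count those in bin $b$ with value $a$. Define a label $Z_\omega$ by $\mathbb P(Z_\omega=a\mid U)=n_{ba}/n_b$ when $U$ lies in bin $b$. W.h.p., simultaneously for all labelings with a bounded number of values,
$$\Big|\,\|Q_\omega u\|/\sqrt K-\sqrt{V(Z_\omega)}\,\Big|\le\varepsilon .\tag{12}$$

To see this, replace each entry of $u$ by its bin centroid, obtaining $\bar u$. Then $\|u-\bar u\|^2/K\to\mathbb E(U-\bar U)^2$. Also, $\|Q_\omega\bar u\|^2/K$ and $V(Z_\omega)$ are values of one continuous function of the joint law of bin and label, namely the between-label variance of the centroid. The two joint laws are uniformly close because the bin frequencies converge.

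Below we condition on $u$. We assume, as holds w.h.p., that (12) is satisfied and that the bin frequencies are within $K^{-1/3}$ of their limits.

**Lemma 3.** Let $c_{m_0}<c$ and $0<\varepsilon<c$. W.h.p., every $c$-balanced labeling $\omega$ has fewer than $m_0$ values, and $Z_\omega$ is $(c-\varepsilon)$-admissible.

*Proof.* By (11), the expected number of balanced schemes with $m_0$ clusters is at most $m_0^Ke^{-(m_0-1)cK}\to0$. Coarsening excludes schemes with more clusters.

There are polynomially many arrays $(n_{ba})$. By the multinomial bound, each arises from at most $\exp(KH(Z_\omega\mid U)+o(K))$ labelings. Hence, by (11), w.h.p. no balanced labeling with $2\le j<m_0$ values has $H(Z_\omega\mid U)<(j-1)(c-\varepsilon)$. Apply this to every coarsening $f\circ\omega$. ∎

**Lemma 4.** For every $\varepsilon'>0$, w.h.p. some $c$-balanced scheme has $\|Q_Au\|^2/K\ge\Phi(c)-\varepsilon'$.

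*Proof.* By continuity, choose $c'>c$ and a $c'$-admissible label $Z$ with $V(Z)>\Phi(c)-\varepsilon'/2$. We may assume that it has $m\ge2$ values, since the one-cluster scheme is always balanced.

Replace $Z$ by $Z^\alpha$, and then average its conditional law over each bin. Both steps preserve $c'$-admissibility, by (9) and concavity. By (10), they change $V(Z)$ arbitrarily little when $\alpha$ and $\varepsilon$ are small. We now have $\mathbb P(Z=a\mid\text{bin }b)\ge\alpha/m$ for all $a,b$.

Fix integers $n_{ba}=n_b\mathbb P(Z=a\mid\text{bin }b)+O(1)$ with $\sum_an_{ba}=n_b$. Let $\Omega$ be the set of labelings with these counts. By (12), it suffices to find a balanced member of $\Omega$.

*One labeling.* Choose $m-1$ functions of the label value that are centered and orthonormal for the weights $\sum_bn_{ba}$. Their values are $O(K^{-1/2})$. Composing them with $\omega$ gives a matrix $O_\omega$ whose columns form an orthonormal basis of the range of $Q_\omega$.

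Let $P$ average coordinates within bins, and let $\mathbf V=[v_1,\dots,v_L]$. Write
$$O_\omega^\top\mathbf V=X+Y_\omega,\qquad X=(PO_\omega)^\top\mathbf V,\qquad Y_\omega=((I-P)O_\omega)^\top\mathbf V .$$
Then $\omega$ is balanced exactly when $\|X+Y_\omega\|_F^2\le x$. The matrix $X$ is the same for all $\omega\in\Omega$. It is bounded in probability and independent of all the $Y_\omega$. We condition on $X$ in an arbitrary fixed bounded set; the estimates below are uniform there.

The covariance of $Y_\omega$ does not depend on $\omega$. It is at most $I$ and is bounded below. Indeed, for a centered unit vector $g\circ\omega$,
$$\|(I-P)(g\circ\omega)\|^2=\sum_b\min_y\sum_an_{ba}(g(a)-y)^2\ge\frac{\alpha K}{2m}\min_y\sum_a(g(a)-y)^2\ge\frac{\alpha}{2m}.$$
Each $\omega\in\Omega$ is therefore balanced with the same conditional probability $p\asymp e^{-(m-1)cK}$.

*Typical pairs.* Call $(\omega,\omega')$ typical if, in each bin $b$, the joint count of every pair of values $(a,a')$ is within $K^{2/3}$ of $n_{ba}n_{ba'}/n_b$. By Hoeffding's inequality for sampling without replacement, the fraction of atypical pairs is at most $Ce^{-K^{1/3}}$.

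For a typical pair, the cross-covariance of $Y_\omega$ and $Y_{\omega'}$ is $O(K^{-1/3})$. Comparing Gaussian densities, both labelings are balanced with probability $(1+o(1))p^2$.

*Arbitrary pairs.* Suppose that the finest common coarsening of $\omega$ and $\omega'$ has $j$ clusters. If $(I-P)(g\circ\omega)=(I-P)(g'\circ\omega')$, then $g\circ\omega-g'\circ\omega'$ is constant on each bin. Every label value occurs in every bin, so this constant is always $\min g-\min g'$. Hence $g\circ\omega$ is constant on the clusters of the common coarsening.

It follows that the columns of $(I-P)O_\omega$ and $(I-P)O_{\omega'}$ together span a space of dimension at least $d=2(m-1)-(j-1)$. This space is also spanned by the integer vectors
$$\Big(\prod_bn_b\Big)(I-P)\mathbf 1\{\omega=a\},\qquad\Big(\prod_bn_b\Big)(I-P)\mathbf 1\{\omega'=a\}.$$
Choose $d$ linearly independent ones. Their Gram determinant is at least one, so their inner products with the $v_l$ have joint density at most one. These inner products are independent of $X$.

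If both labelings are balanced, each inner product lies in an interval of length $K^C\sqrt x$ determined by $X$. Thus
$$\mathbb P(\text{both balanced}\mid X)\le K^Ce^{-dcK}\le K^Cp^2e^{(j-1)cK}.\tag{13}$$

*Summing over pairs.* By (13), atypical pairs with $j=1$ contribute $o(|\Omega|^2p^2)$ to the second moment.

If $j\ge2$, then $f\circ\omega=f'\circ\omega'$ for some maps $f,f'$ onto $\{1,\dots,j\}$. For uniform $\omega\in\Omega$, the labeling $f\circ\omega$ is uniform on a set of size
$$\exp\big(KH(f(Z)\mid U)+o(K)\big)\ge e^{(j-1)c'K-o(K)}.$$
Such pairs therefore form a fraction at most $e^{-(j-1)c'K+o(K)}$ of all pairs. Since $c'>c$, their contribution is also negligible by (13). This case includes $\omega=\omega'$.

The number of balanced labelings thus has mean $|\Omega|p$ and second moment $(1+o(1))|\Omega|^2p^2$. It is positive w.h.p. ∎

### D.3 The limiting error

Now let $c$ be the limit in Claim 4, so that $\lambda_l=\exp(2cK/L+o(K))$.

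For $c_+>c$, every $c_+$-balanced scheme has penalty $\sum_l\lambda_l\|Q_Av_l\|^2=o(1)$. Lemma 4 gives, w.h.p.,
$$\|Q_{A_{\rm val}}u\|^2\ge G(A_{\rm val})\ge K(\Phi(c_+)-\varepsilon)-1 .$$

For $0<c_-<c$, the facts $G(A_{\rm val})\ge0$ and $\|u\|^2\le2K$ w.h.p. imply that $A_{\rm val}$ is $c_-$-balanced. Lemma 3 and (12) give, w.h.p.,
$$\|Q_{A_{\rm val}}u\|/\sqrt K\le\sqrt{\Phi(c_--\varepsilon)}+\varepsilon .$$
If $c=0$, use $\|u\|^2/K\to1$ for the upper bound instead. Continuity of $\Phi$ and (8) prove the stated limit.

### D.4 The two-cluster range

We use the following theorem of Trushkin (1982) and Kieffer (1983): a log-concave density on $\mathbb R$ has a unique optimal two-point quantizer for squared error. If $W$ has a symmetric log-concave density, uniqueness forces that quantizer to be $\{\pm\mathbb E|W|\}$. Consequently,
$$\operatorname{Var}\mathbb E[W\mid Z]\le(\mathbb E|W|)^2\quad\text{for every two-valued }Z.\tag{14}$$

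Let $\Lambda$ be independent of $U$, with distribution function $(1+\tanh x)/2$. Its density is symmetric and log-concave. Direct integration gives
$$\mathbb E|\Lambda+a|=\log(2\cosh a),\qquad\mathbb E[\Lambda\operatorname{sign}(\Lambda+a)]=h\Big(\frac{1+\tanh a}{2}\Big).$$

Any label with values $\pm1$ can be realized as $Z=\operatorname{sign}(\Lambda+a(U))$, allowing $a=\pm\infty$. Then $\mathbb E[\Lambda Z]=H(Z\mid U)$. Name the two values so that $\mathbb E[UZ]\ge0$, and put $\mu=\mathbb EZ$.

For centered $W$, we have $\operatorname{Var}\mathbb E[W\mid Z]=\mathbb E[WZ]^2/(1-\mu^2)$. The variable $W=\beta U+\Lambda$ is symmetric and log-concave, with $\mathbb E|W|=F(\beta)$. Applying (14) yields
$$\beta\sqrt{V(Z)}+\frac{H(Z\mid U)}{\sqrt{1-\mu^2}}\le F(\beta).\tag{15}$$

The label with $a(U)=\beta U$ has $\mu=0$, value $V(Z)=F'(\beta)^2$, and conditional entropy $F(\beta)-\beta F'(\beta)$. This entropy decreases continuously from $\log2$ to $0$ as $\beta$ increases. In particular, $\Phi(c)>0$ for all $c<\log2$.

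Suppose that $c_3=\frac12\log3<c<\log2$, and choose $\beta$ so that this entropy equals $c$. Admissible labels have at most two values, so (15) gives $\Phi(c)=F'(\beta)^2$.

By Lemma 3, $A_{\rm val}$ has at most two clusters w.h.p. It has exactly two because $\Phi(c)>0$. For any small $\varepsilon>0$, Lemma 3, (12) and Section D.3 show that its label $Z_\omega$ satisfies, w.h.p.,
$$H(Z_\omega\mid U)\ge c-2\varepsilon,\qquad\sqrt{V(Z_\omega)}\ge F'(\beta)-2\varepsilon .$$
Substituting into (15) gives
$$\sqrt{1-\mu^2}\ge\frac{c-2\varepsilon}{c+2\beta\varepsilon}.$$
The probabilities of the two values of $Z_\omega$ differ from the cluster proportions by $o(1)$. Since $\varepsilon$ is arbitrary, both proportions tend to $1/2$. The partition distance to $A_{\rm gt}$ is the size of the smaller cluster, which completes the proof. ∎
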